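# The Exact Minimax Bias of Average Treatment Effects in Large Factor Panels with Contaminated Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the average treatment effect (ATE) on one treated unit can be estimated from a factor-model panel in which each untreated observation is, independently, an arbitrary outlier with probability $\epsilon<1/2$. The errors are IID with a symmetric unimodal distribution $F$, and the treated unit's post-treatment outcomes are clean. Let $\delta=F^{-1}(1/\{2(1-\epsilon)\})$ be Huber's minimax bias for location. Suppose that unit weights of $\ell_1$-norm at most $W$ reproduce the treated loadings, time weights of $\ell_1$-norm at most $\Lambda$ reproduce the average post-treatment factor, and bounded time weights reproduce each post-treatment factor. Suppose also that such weights survive the deletion of any slowly vanishing fraction of the units and periods. With two or more factors, as the numbers of controls and of pre- and post-treatment periods grow, the minimax bias is exactly
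$$\delta\,(W+\Lambda+2W\Lambda).$$
It is attained without knowing $\epsilon$ or $F$. The factors need not be strong or stationary, and their size enters the remainder only logarithmically. For a single counterfactual mean, with three or more factors, the coefficient 2 becomes 3. We also prove a lower bound with coefficient 1 at every panel, and give a confidence interval that attains this coefficient when the factors are strong relative to $\delta$. The procedures are not computationally efficient.

## 1 Introduction

The effect of a policy on one region or firm is commonly estimated by predicting its untreated outcomes from a panel of control units. The synthetic control method [1], the regression method of Hsiao, Ching and Wan [14] (HCW), and synthetic difference-in-differences [4] all do this, and all are usually justified by a latent factor model. For clean data and strong factors the theory is well developed [6, 21]. If weak factors are allowed and nothing else is assumed, a missing entry cannot be estimated consistently [22].

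Roychowdhury, Ganguly and Ghosh [19] raised the problem of outliers in this setting. They observed that an investigator can take care over the treated unit's follow-up data, but can rarely vouch for its history or for the records of all the controls. They replaced least squares in the HCW method by minimum density power divergence estimation. Their estimator has bounded influence for outliers in the pre-treatment response, but one post-treatment outlier in a control can move it arbitrarily. They also studied a median version by simulation. Both versions downweight whole periods, and almost no period is clean when there are many controls [3].

Other work covers parts of the problem. He et al. [12] treat controls affected by spillovers as outliers, given a clean pre-treatment panel. Alexopoulos [2], building on [5], constructs bias-aware intervals from an assumed bound on the imputation error. Entrywise bounds for robust principal component analysis [8] require incoherence and a small outlier fraction. Contaminated regression with observed covariates is studied in [9]. None of these determines the smallest bias that an ATE estimator can guarantee. For a location parameter, Huber [15] showed that the answer is the maximum bias $\delta$ of the median.

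This paper gives the answer for large panels with independent errors and independently contaminated cells. Write
$$B_k(W,\Lambda)=W+\Lambda+kW\Lambda,$$
where $W$ and $\Lambda$ bound the $\ell_1$-norms of unit and time weights that survive the deletion of a fraction $\eta$ of the units and periods. Under the assumptions of Section 2.1 we prove the following.

1. With at least two factors, and with $\eta\to0$ slowly, the minimax bias of the ATE is $\delta B_2$ for every $\epsilon<1/2$. One estimator attains it for all $\epsilon$ and $F$. Its error bound is non-asymptotic and also holds for fixed $\eta$.
2. In the same regime, with at least three factors, the minimax bias of a single counterfactual mean is $\delta B_3$.
3. Every panel can be confused with another whose ATE differs by at least $2\delta B_1$, evaluated at its own minimal weights. A confidence interval valid over the whole class attains this length when the factors are strong relative to $\delta$ and the deletions have a negligible effect on those weights.

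Thus the costs of extrapolating across units and across time multiply. Under the convex hull conditions of [1, 4] one can take $W=\Lambda=1$, and $B_1,B_2,B_3$ equal $3,4,5$. The classical two-point bound on contamination bias [10, 13] is not sharp in this problem, since it cannot exceed $\delta B_1$.

Our estimator first denoises the panel by defensive forecasting [20, 18] with specialist experts [11]. The denoised panel need not have low rank; the idea of leaving the model to obtain an optimal constant also appears in [7]. We then compare all panels that agree with the denoised one, using a double robustness identity of the kind behind [4], and combine them by McShane's extension formula [17].

Section 2 describes the model and the estimator, and Section 3 bounds its error. Section 4 proves the lower bounds. Section 5 treats tests and confidence intervals, and Section 6 concludes. The longer proofs are in Appendices A–C.

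## 2 Robust Estimation of ATE from a Contaminated Panel

### 2.1 Model Set-up

Unit 1 is treated, and $J=\{2,\dots,N\}$ is the set of $N_0=N-1$ controls. The pre-treatment periods are $P=\{1,\dots,T_1\}$, and the $T_2$ post-treatment periods are $S=\{T_1+1,\dots,T\}$. The untreated outcomes follow the HCW model
$$y^0_{it}=\mu_{it}+u_{it},\qquad \mu_{it}=a_i+b_i^\top f_t,\qquad b_i,f_t\in\mathbb R^K .$$
A *panel* $\mu$ is a choice of the unknown, non-random quantities $(a_i,b_i,f_t)$. We write $\mu_t=(\mu_{jt})_{j\in J}$ and $\bar f=\operatorname{avg}_{s\in S}f_s$, where $\operatorname{avg}$ denotes an arithmetic mean.

**(A1)** The errors $u_{it}$ are IID with distribution function $F$ and finite variance. Their density $\varphi$ is bounded, symmetric about zero and non-increasing on $[0,\infty)$.

**(A2)** The observations $y_{it}$ are independent. If $i\in J$ or $t\in P$, then $y_{it}$ has distribution $(1-\epsilon)F(\cdot-\mu_{it})+\epsilon H_{it}$, where $0\le\epsilon<1/2$ and the $H_{it}$ are arbitrary. For $s\in S$, $y_{1s}=\mu_{1s}+\Delta_s+u_{1s}$, where the effects $\Delta_s$ are arbitrary.

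Let $\delta\ge0$ solve $2(1-\epsilon)F(\delta)=1$. The ATE is $\bar\Delta=\operatorname{avg}_{s\in S}\Delta_s$. With $\theta(\mu)=\operatorname{avg}_{s\in S}\mu_{1s}$,
$$\bar y_1:=\operatorname{avg}_{s\in S}y_{1s}=\bar\Delta+\theta(\mu)+\operatorname{avg}_{s\in S}u_{1s}.\tag{2.1}$$
The last term is $O_p(T_2^{-1/2})$, so the task is to estimate $\theta(\mu)$.

The treated unit must be linked to the controls, and the post-treatment periods to the earlier ones. Under contamination these links should not rest on a few cells. Fix $\eta\in(0,1)$, and call a subset of $J$ or $P$ *large* if it omits at most a fraction $\eta$ of that set. Define
$$W_\eta(\mu)=\max_{J'\text{ large}}\ \min\Big\{\|w\|_1:\operatorname{supp}w\subset J',\ \sum_jw_jb_j=b_1\Big\},$$
$$\Lambda_\eta(\mu,x)=\max_{P'\text{ large}}\ \min\Big\{\|\lambda\|_1:\operatorname{supp}\lambda\subset P',\ \sum_t\lambda_t=1,\ \sum_t\lambda_tf_t=x\Big\},$$
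and $\Lambda_\eta(\mu)=\Lambda_\eta(\mu,\bar f)$. An empty minimum is infinite. The versions without deletion are denoted $W_0(\mu)$ and $\Lambda_0(\mu)$. When feasible, these linear programs have solutions with at most $K$ and $K+1$ non-zero entries, respectively.

**(A3)** For given $W>0$, $1\le\Lambda\le L$ and $R\ge\max(1,\delta)$, the panel belongs to
$$\mathcal M=\Big\{\mu:\ W_\eta(\mu)\le W,\ \ \Lambda_\eta(\mu)\le\Lambda,\ \ \max_{s\in S}\Lambda_\eta(\mu,f_s)\le L,\ \ \max_{i,t}|\mu_{it}|\le R\Big\}.$$

For example, suppose that every closed half-space containing $b_1$ contains more than $\eta N_0$ control loadings. Then $b_1$ lies in the convex hull of every large set of them, so $W_\eta(\mu)\le1$. The analogous condition on $\bar f$ gives $\Lambda_\eta(\mu)=1$. Assumption (A3) contains no eigenvalue or stationarity condition, and $K$ need only be an upper bound on the number of factors.

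We use the notation
$$n_1=\min(N_0,T_1),\quad n=\min(n_1,T_2),\quad \ell=\log(NTR),\quad \rho_1=\frac{\ell^{3/2}}{\eta\sqrt{n_1}},\quad \rho=\frac{\ell^{3/2}}{\eta\sqrt n}.$$
The symbols $C$ and $c_0$ denote sufficiently large and sufficiently small positive constants. They depend only on $K,W,L,F$ and an upper bound on $\epsilon$ below $1/2$, and $C$ may change between occurrences. Finally,
$$\langle x\rangle=\min\{\max(x,0),1\}.$$
This function is non-decreasing and subadditive, and $\langle ax\rangle\le\max(a,1)\langle x\rangle$ for $a\ge0$.

### 2.2 A New ATE Estimator using Sequential Medians

We first describe a procedure that turns observations $y_1,\dots,y_m$ and a finite list $\mathcal G$ of vectors in $\mathbb R^m$ into fitted values $Z_1,\dots,Z_m$.

There is one *player* $(g,\sigma,k)$ for each $g\in\mathcal G$, $\sigma=\pm1$ and integer $k\ge1$. Its initial capital is $V_0=2^{-k}$. Its stake in round $i$ at a proposed value $z$ is
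$$\beta_i(z)=\sigma2^{-k}\langle\sigma(z-g_i)\rangle.$$
The sum of $V_{i-1}\beta_i(z)$ over the players is continuous and non-decreasing in $z$. It is negative below $\min_g g_i$ and positive above $\max_g g_i$. Let $Z_i$ be its smallest zero, and update each capital by
$$V_i=V_{i-1}\{1+\beta_i(Z_i)\operatorname{sgn}(Z_i-y_i)\}.$$
Then $Z_i$ depends only on $y_1,\dots,y_{i-1}$. All capitals remain positive, and their total remains $2|\mathcal G|$.

A *run* with a class $\mathcal H\subset\mathbb R^m$ applies this procedure with $\mathcal G$ an $m^{-1/2}$-net of $\mathcal H$ in the supremum norm. We make the following runs, taking the cells in any fixed order.

1. Make one run on $J\times P$ and one on $J\times S$. The class consists of the arrays of rank at most $K+1$ with entries in $[-2R,2R]$. Denote the fitted values by $Z_{jt}$, and put $Z_t=(Z_{jt})_{j\in J}$.
2. Make a run on $(y_{1t})_{t\in P}$, with fitted values $Z_{1t}$. The class consists of the vectors $(c+w^\top Z_t)_{t\in P}$ with $\|w\|_0\le2K$, $\|w\|_1\le W+1$ and $|c|\le2(W+2)R$.
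3. For each $s\in S$, make a run on $(y_{js})_{j\in J}$, with fitted values $X_{js}$. The class consists of the vectors $(c+\sum_{t\in P}\lambda_tZ_{jt})_{j\in J}$ with $\|\lambda\|_0\le K+1$, $\|\lambda\|_1\le L$ and $|c|\le(L+1)R$.

An $m_1\times m_2$ array in Step 1 can be written as $AG$, where $G$ consists of at most $K+1$ of its rows and $A$ has entries in $[-1,1]$. To see this, choose rows of maximal volume and apply Cramer's rule. Rounding $A$ and $G$, and truncating the product at $\pm2R$, gives a net with $\log|\mathcal G|\le C(m_1+m_2)\ell$. In particular $|Z_{jt}|\le2R$ for $j\in J$. Rounding the coefficients in Steps 2 and 3 then gives nets with $\log|\mathcal G|\le C\ell$.

Call a pair $(\mu,d)\in\mathcal M\times[0,R]$ *compatible* if, in every run, with $i$ indexing its cells and $Z_i$ its fitted values,
$$\sum_i\langle|Z_i-h_i|-r\rangle^2\le\ell\Big\{\log|\mathcal G|+\ell+\sum_i\langle|\mu_i-h_i|+d-r\rangle^2\Big\}\tag{2.2}$$
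for all $h\in\mathbb R^m$ and scalars $r\ge0$ such that $h+r$ and $h-r$ belong to $\mathcal H$. The number $d$ is a candidate value of $\delta$. Taking infima over compatible pairs, define
$$\widehat\theta=\inf\big[\theta(\mu)+\{B_2(W,\Lambda)+\rho\}d\big],\qquad \widehat\mu_{1s}=\inf\big[\mu_{1s}+B_3(W,L)d\big].\tag{2.3}$$
Set both to zero if no pair is compatible. The defining conditions are semialgebraic, so these estimators are measurable. Our estimator of the ATE is
$$\widehat\Delta=\bar y_1-\widehat\theta.$$
It uses the constants that define $\mathcal M$, but neither $\epsilon$ nor $F$.

## 3 Properties of the Proposed Estimators

### 3.1 Properties of the Fitted Values

If the fitted values often exceeded $\mu_i+\delta$, a player whose vector is close to $\mu+\delta$ would accumulate more than the total capital. Appendix A turns this observation into the following lemma.

**Lemma 3.1.** *Assume (A1). Let $y_1,\dots,y_m$ be independent with distributions $(1-\epsilon)F(\cdot-\mu_i)+\epsilon H_i$, and make a run with a fixed class $\mathcal H$. With probability at least $1-e^{-2\ell}$,*
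$$\sum_i\langle|Z_i-h_i|-r\rangle^2\le C\Big\{\log|\mathcal G|+\ell+\sum_i\langle|\mu_i-h_i|+\delta-r\rangle^2\Big\}$$
*simultaneously for all $h$ and $r\ge0$ with $h\pm r\in\mathcal H$.*

The lemma applies to Steps 2 and 3 conditionally on the block $J\times P$, which is independent of their observations. There are $T_2+3\le NT$ runs, and $\rho_1\le c_0$ forces $\ell\ge C$. Hence, under (A1)–(A3) and $\rho_1\le c_0$,
$$\Pr\{\text{the true pair }(\mu,\delta)\text{ is compatible}\}\ge1-(NT)^{-1}.\tag{3.1}$$

### 3.2 Error Bounds for the ATE Estimator

The main step is a deterministic comparison of compatible pairs, proved in Appendix B.

**Proposition 3.2.** *Let $(\mu,d)$ and $(\mu',d')$ be compatible.*

*(a) If $\rho\le c_0$, then $|\theta(\mu)-\theta(\mu')|\le(d+d')\{B_2(W,\Lambda)+\rho\}+C\rho$.*

*(b) If $\rho_1\le c_0$, then $|\mu_{1s}-\mu'_{1s}|\le(d+d')B_3(W,L)+C\rho_1$ for every $s\in S$.*

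**Theorem 3.3.** *Under (A1)–(A3), the following hold with probability at least $1-(NT)^{-1}$.*

*(a) If $\rho\le c_0$, then*
$$|\widehat\theta-\theta(\mu)|\le\delta\,(W+\Lambda+2W\Lambda)+C\rho.$$

*(b) If $\rho_1\le c_0$, then, for any $T_2\ge1$,*
$$\max_{s\in S}|\widehat\mu_{1s}-\mu_{1s}|\le\delta\,(W+L+3WL)+C\rho_1.$$

**Proof.** Work on the event in (3.1), and put $B=B_2(W,\Lambda)+\rho$. Using the true pair in (2.3) gives $\widehat\theta\le\theta(\mu)+B\delta$. By Proposition 3.2(a), every compatible pair satisfies
$$\theta(\mu')+Bd'\ge\theta(\mu)-B\delta-C\rho.$$
Taking the infimum proves (a). Part (b) follows in the same way. $\square$

On clean data $\delta=0$. If $\eta$ is fixed and $N,T,R$ are polynomial in $n$, the same estimator then converges at rate $n^{-1/2}$ up to logarithms.

## 4 Theoretical Study of Robustness: Minimax Bias

We use Huber's observation [15, 16] that two densities $p_1,p_2$ can be $\epsilon$-contaminated to a common distribution if and only if
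$$(1-\epsilon)\int\max(p_1,p_2)\le1.\tag{4.1}$$
Any probability density above $(1-\epsilon)\max(p_1,p_2)$ serves as the common one. For two translates of $\varphi$ at distance $2x$, the integral equals $2F(x)$. In that case (4.1) holds exactly when $x\le\delta$.

### 4.1 The Exact Minimax Bias

For a target $\tau$ and $\alpha\in(0,1/2)$, let $\mathcal R_\alpha(\tau)$ be the infimum of those $r$ for which some estimator satisfies $\sup\Pr(|\widehat\tau-\tau|>r)\le\alpha$. The supremum is over $\mu\in\mathcal M$, all contaminating distributions and all treatment effects. The estimator may use $F$ and $\epsilon$. We call the large-sample limit of $\mathcal R_\alpha(\tau)$ the *minimax bias*.

**Theorem 4.1.** *Assume (A1)–(A3), with $F$, $\epsilon$, $K$, $W$, $\Lambda$, $L$ and $\alpha\in(0,1/2)$ fixed. Consider a sequence of problems with $R\to\infty$ and $\eta\to0$.*

*(a) If $K\ge2$ and $\rho\to0$, then*
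$$\mathcal R_\alpha(\bar\Delta)\to\delta\,(W+\Lambda+2W\Lambda).$$

*(b) If $K\ge3$, $L=\Lambda$ and $\rho_1\to0$, then, for any choice of $s\in S$,*
$$\mathcal R_\alpha(\mu_{1s})\to\delta\,(W+\Lambda+3W\Lambda).$$

*The limits are attained by $\widehat\Delta$ and $\widehat\mu_{1s}$, respectively.*

**Proof.** The upper bounds follow from Theorem 3.3 and (2.1). For the lower bounds we may assume $\epsilon>0$. Put $\pi=10\eta$, and define $\delta'$ by
$$2F(\delta')+\pi=(1-\epsilon)^{-1}.$$
Then $0<\delta'\le\delta$ eventually, and $\delta'\to\delta$. We construct two random panels, indexed by $\sigma=\pm1$, that generate the same data distribution.

*Construction.* Fix signs $x_j$, $j\in J$, with each value occurring at least $\lfloor N_0/2\rfloor$ times. Fix pairs of signs $(z_t,v_t)$, $t\in P$, with each pair occurring at least $\lfloor T_1/4\rfloor$ times. Under hypothesis $\sigma$, let $m_t$ be Bernoulli$(\pi)$ if $v_t=\sigma$, and zero otherwise.

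- In case (a), put $\kappa=1$ and $r_j=1\{x_j=\sigma\}$.
- In case (b), put $\kappa=1+\Lambda$. Let $r_j$ be Bernoulli$(\pi)$ if $x_j=\sigma$, and zero otherwise.

All these Bernoulli variables are independent. Set $a_i=0$ and
$$b_j=\big((1+W^{-1})x_j-\sigma,\ \kappa,\ 2\sigma r_j\big),\qquad b_1=(\sigma,\ \kappa W,\ 2\sigma W),$$
$$f_t=\delta'(z_t,\ v_t,\ z_tm_t)\quad(t\in P),\qquad f_*=\delta'(\Lambda,\ \sigma,\ \Lambda).$$
In case (a), every post-treatment factor equals $f_*$. In case (b), the target period has factor $f_*$, and any other post-treatment period has factor $\delta'(1,1,0)$.

In case (a) the control loadings take only two values. Using the two corresponding mean series as factors gives a two-factor version of the panel, in which the linear relations below still hold. Additional factors are set to zero.

*Membership in $\mathcal M$.* We have $b_1=Wb_j$ whenever $r_j=1$. Also,
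$$f_*=\frac{\Lambda+1}2\,\delta'(1,\sigma,1)-\frac{\Lambda-1}2\,\delta'(-1,\sigma,-1),$$
and these coefficients have sum 1 and $\ell_1$-norm $\Lambda$. Our assumptions imply $\eta n_1\to\infty$. Hence, with probability tending to one, more than $\eta N_0$ controls have $r_j=1$. Likewise, each of the factor values $\delta'(1,\sigma,1)$, $\delta'(-1,\sigma,-1)$ and $\delta'(1,1,0)$ occurs in more than $\eta T_1$ pre-treatment periods. The means are bounded by a constant, and time weights for $\bar f$ are obtained by averaging. So the panel belongs to $\mathcal M$ with probability tending to one.

*Equality of the distributions.* For $t\in P$,
$$\mu_{jt}/\delta'=\big[(1+W^{-1})x_jz_t+\kappa v_t\big]+\sigma z_t(2r_jm_t-1),\tag{4.2}$$
$$\mu_{1t}/\delta'=[\kappa Wv_t]+\sigma z_t+2\sigma Wz_tm_t.\tag{4.3}$$
For a period $s$ with factor $f_*$,
$$\mu_{js}/\delta'=\begin{cases}[\Lambda(2+W^{-1})x_j]+\sigma&\text{in case (a)},\\ [\Lambda(1+W^{-1})x_j]+\sigma+2\sigma\Lambda r_j&\text{in case (b)}.\end{cases}\tag{4.4}$$
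The other post-treatment control cells have the form (4.2), with $z_t=v_t=1$ and $m_t=0$.

The bracketed terms depend neither on $\sigma$ nor on the random indicators. In (4.2), and in case (a) of (4.4), each mean is therefore a fixed number plus or minus $\delta'$. By (4.1), we can contaminate each such cell so that its distribution depends neither on $\sigma$ nor on the indicators.

After this, each random indicator affects the distribution of only one cell. The indicator $m_t$ affects cell $(1,t)$, and in case (b) $r_j$ affects cell $(j,s)$. Average the clean density of such a cell over its indicator, and call the results $p_+$ and $p_-$. When the indicator is zero, the two means differ by $2\delta'$. It can be non-zero under only one hypothesis, and then with probability $\pi$. Thus
$$\int\max(p_+,p_-)\le2F(\delta')+\pi=(1-\epsilon)^{-1}.$$
By (4.1), these averaged densities can also be contaminated to a common distribution. Finally, put $\Delta_s=-\mu_{1s}$ for all $s\in S$. Since the indicators are independent, averaging over them gives the same product distribution for the data under both hypotheses.

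*Separation.* For a period with factor $f_*$,
$$\mu_{1s}=\sigma\delta'(\kappa W+\Lambda+2W\Lambda).$$
The two target values are therefore $\pm\delta'B$, where $B=B_2(W,\Lambda)$ in case (a) and $B=B_3(W,\Lambda)$ in case (b). Under one of the hypotheses, any estimator errs by at least $\delta'B$ with probability at least $1/2$. Its maximal probability of such an error over $\mathcal M$ is thus at least $1/2-o(1)$, which eventually exceeds $\alpha$. $\square$

**Remark 4.1.** The randomization is essential. If two fixed panels in $\mathcal M$ can generate the same data distribution, then they differ by at most $2\delta$ in every untreated cell. Let $w'$ be unit weights for $\mu'$, let $\lambda$ be time weights for the average factor of $\mu$, and put $D=\mu-\mu'$. Then
$$\theta(\mu)-\theta(\mu')=\operatorname{avg}_{s\in S}w'^\top D_s+\sum_{t\in P}\lambda_t(D_{1t}-w'^\top D_t).$$
The right side is at most $2\delta B_1(W,\Lambda)$ in absolute value. The minimax bias exceeds the resulting two-point bound by $\delta W\Lambda$.

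### 4.2 A Lower Bound at Every Panel

The $\ell_1$-norms matter at every panel, and not only in the worst case. To state this fully we need a measure of factor strength.

Let $\Gamma_b$ be the largest number such that every large subset of $J$ contains $K$ units whose loading matrix has smallest singular value at least $\Gamma_b$. Let $\Gamma_f$ be the largest number such that every large subset of $P$ contains periods $t_0,\dots,t_K$ for which $[f_{t_1}-f_{t_0},\dots,f_{t_K}-f_{t_0}]$ has smallest singular value at least $\Gamma_f$. The *strength* of the panel is $\Gamma=\Gamma_b\Gamma_f$.

**Theorem 4.2.** *Assume (A1)–(A2) with $\epsilon>0$, and let $\mu$ be any panel with $W_0(\mu),\Lambda_0(\mu)<\infty$. There is a $K$-factor panel $\mu'$ which, for suitable contaminating distributions and treatment effects, generates the same data distribution as $\mu$ and satisfies*
$$|\bar\Delta-\bar\Delta'|=|\theta(\mu)-\theta(\mu')|\ge2\delta B_1\big(W_0(\mu),\Lambda_0(\mu)\big).$$
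*If also $\mu\in\mathcal M$ and $\Gamma\ge C\delta$, then passing from $\mu$ to $\mu'$ increases each of the first three quantities in (A3) by at most $C\delta/\Gamma$, and the fourth by at most $C\delta$.*

The proof is in Appendix C.

## 5 Application in Robust Inference on ATE

In this section $F$ and $\epsilon$ are taken as known. An upper bound on the contamination rate can serve as $\epsilon$, because the contamination neighbourhoods are nested.

### 5.1 Testing a Given Value of the ATE

**Corollary 5.1.** *In the setting of Theorem 4.1(a), write $B=B_2(W,\Lambda)$ and fix $\tau>0$. Reject $H_0:\bar\Delta=\Delta_0$ when $|\widehat\Delta-\Delta_0|>\delta B+\sqrt\rho$. The size of this test tends to zero, and its power tends to one uniformly over $|\bar\Delta-\Delta_0|\ge2\delta B+\tau$. Against $|\bar\Delta-\Delta_0|\ge2\delta B-\tau$, the two maximal error probabilities of any test sum to at least $1-o(1)$.*

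**Proof.** The first statement follows from Theorem 3.3(a) and (2.1). For the second, use the two hypotheses in the proof of Theorem 4.1(a). Add a common constant to all their treatment effects so that one of them satisfies $H_0$. $\square$

### 5.2 Confidence Intervals

Let $\mathcal I$ be the smallest closed interval containing $\theta(\mu')$ for every $\mu'$ such that $(\mu',\delta)$ is compatible. By (2.1), an interval for the ATE is obtained by widening $\bar y_1-\mathcal I$ on each side by a quantile of $|\operatorname{avg}_{s\in S}u_{1s}|$. This adds $O(T_2^{-1/2})$ to its length.

**Theorem 5.2.** *Assume (A1)–(A3) and $\rho\le c_0$. With probability at least $1-(NT)^{-1}$, the interval $\mathcal I$ contains $\theta(\mu)$ and has length at most $2\delta B_2(W,\Lambda)+C\rho$. If the true panel has strength $\Gamma\ge C(\delta+\rho)$, then on the same event*
$$|\mathcal I|\le2\delta B_1\big(W_\eta(\mu),\Lambda_\eta(\mu)\big)+C\Big(\frac{\delta^2}{\Gamma}+\rho\Big).\tag{5.1}$$

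The proof is in Appendix C. The leading term of (5.1) involves the weights of the true panel, which the procedure does not know.

Suppose that $\Gamma\ge C\delta>0$ and that $\mu$ satisfies (A3) with the margins given in Theorem 4.2, so that $\mu'\in\mathcal M$. Under their common data distribution, any interval with coverage $1-\alpha$ over $\mathcal M$ contains both targets with probability at least $1-2\alpha$. Its length is then at least $2\delta B_1(W_0(\mu),\Lambda_0(\mu))$. Hence (5.1) is optimal at $\mu$, including its constant, whenever $\delta/\Gamma$, $\rho/\delta$, $W_\eta-W_0$ and $\Lambda_\eta-\Lambda_0$ tend to zero.

**An Example.** Take $K=1$ and a common linear trend, $b_i=1$ and $f_t=t$. With $k=\lfloor\eta T_1\rfloor$,
$$W_\eta(\mu)=1,\qquad\Lambda_\eta(\mu)=\frac{T+k}{T_1-k-1},\qquad\Gamma=T_1-k-1.$$
Let $\epsilon>0$ be fixed, let $T/T_1$ be bounded, and let $\eta,\rho\to0$. Suppose the class contains this panel with the above margins. Then the best half-length under the least favourable contamination is $\delta(1+2T/T_1)+o(1)$.

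## 6 Concluding Remarks

In a large factor panel with contaminated cells, the unavoidable bias of the ATE is Huber's constant multiplied by an explicit function of two extrapolation norms. The same quantity determines which effects can be detected uniformly.

Several questions remain open. Our procedures use exponentially large lists and non-convex optimization, and we do not know whether a polynomial-time method attains the same bounds over $\mathcal M$. The constants $B_2$ and $B_3$ are shown to be exact only as $\eta\to0$, and only for $K\ge2$ and $K\ge3$, respectively. We do not claim that the remainder $\rho$ is optimal. Serially dependent errors, and outliers that depend on the other observations, are not covered.

## Appendix A Proof of Lemma 3.1

Put $G(v)=2(1-\epsilon)F(\delta+v)-1$. This function vanishes at zero and is non-decreasing, Lipschitz and at least $-1$. It is concave on $[0,\infty)$, and $G(1)>0$ by (A1). Hence
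$$G(v)\ge c_1\langle v\rangle-c_2\langle-v\rangle,\qquad c_1=G(1),\quad c_2=\max\{1,2\varphi(0)\}.$$

Fix $g\in\mathcal G$ and $\sigma=\pm1$. Define
$$x_i=\langle\sigma(Z_i-g_i)\rangle,\quad e_i=\langle\sigma(\mu_i-g_i)+\delta\rangle,\quad v_i=\sigma(Z_i-\mu_i)-\delta,\quad s_i=\sigma\operatorname{sgn}(Z_i-y_i).$$
Let $E_i$ denote expectation given $y_1,\dots,y_{i-1}$. By the symmetry of $F$,
$$E_is_i\ge(1-\epsilon)\{2F(\delta+v_i)-1\}-\epsilon=G(v_i).$$
Subadditivity gives $\langle v_i\rangle\ge x_i-e_i$. If $x_i>0$, then also $\langle-v_i\rangle\le e_i$. Therefore
$$x_iE_is_i\ge c_1x_i^2-(c_1+c_2)x_ie_i\ge\tfrac12c_1x_i^2-Ce_i^2.$$

Let $\gamma=2^{-k}$ be the largest power of two not exceeding $c_1/8$. Since $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$,
$$E_i(1+\gamma x_is_i)^{-1}\le\exp\big(-\tfrac14\gamma c_1x_i^2+C\gamma e_i^2\big).$$
It follows that
$$\prod_i(1+\gamma x_is_i)^{-1}\exp\Big(\tfrac14\gamma c_1\sum_ix_i^2-C\gamma\sum_ie_i^2\Big)$$
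has expectation at most one. The final capital of player $(g,\sigma,k)$ is $\gamma\prod_i(1+\gamma x_is_i)$, and this is at most $2|\mathcal G|$. Markov's inequality and a union bound now show that, with probability at least $1-e^{-2\ell}$,
$$\sum_ix_i^2\le C\Big\{\log|\mathcal G|+\ell+\sum_ie_i^2\Big\}\qquad\text{for all }(g,\sigma).$$

Given $h$, $r$ and $\sigma$, choose $g$ within $m^{-1/2}$ of $h+\sigma r$. Then
$$\langle\sigma(Z_i-h_i)-r\rangle\le x_i+m^{-1/2},\qquad e_i\le\langle|\mu_i-h_i|+\delta-r\rangle+m^{-1/2}.$$
Squaring, and summing over $i$ and $\sigma$, completes the proof. $\square$

## Appendix B Proof of Proposition 3.2

### B.1 Consequences of compatibility

For a compatible pair $(\mu,d)$, define the *excess*
$$e_{jt}=\langle|Z_{jt}-\mu_{jt}|-d\rangle,\qquad j\in J.$$
Taking $h=\mu$ and $r=d$ in (2.2) for Step 1 gives
$$\operatorname{avg}_{J\times P}e_{jt}^2\le C\ell^2/n_1,\qquad\operatorname{avg}_{J\times S}e_{js}^2\le C\ell^2/n.\tag{B.1}$$

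A *representation* of $\mu$ is an affine map $h(x)=c+w^\top x$ with
$$\sum_jw_jb_j=b_1,\qquad c=a_1-\sum_jw_ja_j,\qquad\|w\|_0\le2K,\qquad\|w\|_1\le W+1.$$
It satisfies $h(\mu_t)=\mu_{1t}$ for all $t$, so $|c|\le(W+2)R$. Its excess is
$$e_t(h)=\langle|Z_{1t}-h(Z_t)|-d(1+\|w\|_1)\rangle.$$
Apply (2.2) for Step 2 with $h_t=h(Z_t)$ and $r=d(1+\|w\|_1)$. Since
$$|\mu_{1t}-h(Z_t)|+d-r\le\sum_j|w_j|\,(|\mu_{jt}-Z_{jt}|-d),$$
we obtain
$$\operatorname{avg}_{t\in P}e_t(h)^2\le C\ell\Big\{\frac\ell{n_1}+\sum_{j\in\operatorname{supp}w}\operatorname{avg}_{t\in P}e_{jt}^2\Big\}.\tag{B.2}$$

Next let $\lambda$ be time weights for $f_s$ with $\|\lambda\|_0\le K+1$ and $\|\lambda\|_1\le L$. Then $\mu_{is}=\sum_t\lambda_t\mu_{it}$ for all $i$. Put
$$e_j(\lambda)=\Big\langle\Big|X_{js}-\sum_t\lambda_tZ_{jt}\Big|-d(1+\|\lambda\|_1)\Big\rangle.$$
The same argument for Step 3 gives
$$\operatorname{avg}_{j\in J}e_j(\lambda)^2\le C\ell\Big\{\frac\ell{n_1}+\sum_{t\in\operatorname{supp}\lambda}\operatorname{avg}_{j\in J}e_{jt}^2\Big\}.\tag{B.3}$$

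Below, quantities belonging to another pair carry that pair's superscript. We repeatedly use the fact that $\langle x\rangle\le\xi<1$ implies $x\le\xi$.

### B.2 Proof of part (b)

By (A3), we can successively choose $\lceil\eta N_0/K\rceil$ representations of $\mu$ with disjoint supports, each having $\|w\|_0\le K$ and $\|w\|_1\le W$. Indeed, fewer than $\eta N_0$ controls have been used before each choice. Similarly, there are $\lceil\eta T_1/(K+1)\rceil$ vectors of time weights for $f_s$ with disjoint supports, each having $\|\lambda\|_0\le K+1$ and $\|\lambda\|_1\le L$. Form the same two families for $\mu'$.

Draw $h,h',\lambda,\lambda'$ independently and uniformly from the four families. Put
$$I=\operatorname{supp}w\cup\operatorname{supp}w',\qquad U=\operatorname{supp}\lambda\cup\operatorname{supp}\lambda'.$$
Then $\Pr(j\in I)\le C/(\eta N_0)$ and $\Pr(t\in U)\le C/(\eta T_1)$. Define $\xi\ge0$ by
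$$\xi^2=\sum_{j\in I,\,t\in U}(e_{jt}^2+e_{jt}'^2)+\sum_{t\in U}\{e_t(h)^2+e'_t(h')^2\}+\sum_{j\in I}\{e_j(\lambda)^2+e'_j(\lambda')^2\}.$$
Because $(h,h')$ is independent of $(\lambda,\lambda')$, inequalities (B.1)–(B.3) give
$$E\xi^2\le C\ell^3/(\eta^2n_1)=C\rho_1^2.$$
Fix a draw with $\xi\le C\rho_1<1$.

Both vectors of time weights sum to one, so
$$\begin{aligned}\mu_{1s}-\mu'_{1s}={}&\sum_t\lambda_tw^\top(\mu_t-Z_t)+\sum_t\lambda_t\{h(Z_t)-h'(Z_t)\}\\&+w'^\top\sum_t(\lambda_t-\lambda'_t)Z_t+\sum_t\lambda'_tw'^\top(Z_t-\mu'_t).\end{aligned}$$
We bound the four terms in absolute value.

- The first is at most $WL(d+\xi)$, and the fourth is at most $WL(d'+\xi)$.
- Comparing $h(Z_t)$ and $h'(Z_t)$ with $Z_{1t}$ bounds the second by $L\{(d+d')(1+W)+2\xi\}$.
- Comparing $\sum_t\lambda_tZ_{jt}$ and $\sum_t\lambda'_tZ_{jt}$ with $X_{js}$ bounds the third by $W\{(d+d')(1+L)+2\xi\}$.

The sum is at most $(d+d')(W+L+3WL)+C\rho_1$. $\square$

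### B.3 Proof of part (a)

We prove a three-panel inequality, which is also needed for Theorem 5.2. Let $(\mu,d)$, $(\mu',d')$ and $(\mu^\circ,d^\circ)$ be compatible, and let $\rho\le c_0$.

Call a control *regular* if, for each of the three pairs, its mean squared excesses over $P$ and over $S$ are at most $C\ell^2/(\eta n)$. By (B.1) and Markov's inequality, the regular controls form a large set when $C$ is large enough. By (B.2), a representation supported on regular controls has mean squared excess at most $C\ell^3/(\eta n)=C\eta\rho^2$. Another application of Markov's inequality gives the following fact.

$(*)$ *Given at most $4K$ regular controls, and at most two representations supported on regular controls, there is a large set $P'\subset P$ on which all their excesses are at most $C\rho<1$.*

**Lemma B.1.** *Let $h$ and $h'$ be representations of $\mu$ and $\mu'$ supported on regular controls. Put $D=\|w-w'\|_1$ and $\bar d=d+d'+d^\circ$. Then*
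$$\begin{aligned}|\theta(\mu)-\theta(\mu')|\le{}&\|w'\|_1(d+d')+\Lambda_\eta(\mu^\circ)\big\{d(1+\|w\|_1)+d'(1+\|w'\|_1)+d^\circ D\big\}\\&+(d+d^\circ)D\,1\{\mu^\circ\ne\mu\}+C\rho+C\rho^2\bar d.\end{aligned}$$

**Proof.** Let $I=\operatorname{supp}w\cup\operatorname{supp}w'$ and $q_t=(h-h')(\mu^\circ_t)$. For $t\in P$,
$$q_t=\{h(Z_t)-Z_{1t}\}-\{h'(Z_t)-Z_{1t}\}+(w-w')^\top(\mu^\circ_t-Z_t).$$
By $(*)$, on a large subset of $P$ we have
$$|q_t|\le A:=d(1+\|w\|_1)+d'(1+\|w'\|_1)+d^\circ D+C\rho.$$
Now $q_t$ is an affine function of $f^\circ_t$. Using time weights for $\mu^\circ$ supported on that subset gives
$$|\operatorname{avg}_{s\in S}q_s|\le\Lambda_\eta(\mu^\circ)A,\qquad\max_{s\in S}|q_s|\le LA.\tag{B.4}$$

It remains to average
$$g_s:=\mu_{1s}-\mu'_{1s}-q_s=w'^\top(\mu_s-\mu'_s)+(w-w')^\top(\mu_s-\mu^\circ_s).$$
Let $x_s=\sum_{j\in I}(e_{js}+e'_{js}+e^\circ_{js})$. Regularity gives $\operatorname{avg}_{s\in S}x_s^2\le C\rho^2$. If $x_s<1$, the second expression for $g_s$ shows that
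$$|g_s|\le\|w'\|_1(d+d')+(d+d^\circ)D\,1\{\mu^\circ\ne\mu\}+Cx_s.$$
The other periods form a fraction at most $C\rho^2$ of $S$. For those periods, the first expression, Proposition 3.2(b) and (B.4) give $|g_s|\le C(1+\bar d)$. Average these bounds, use $\operatorname{avg}_sx_s\le C\rho$, and add the first bound in (B.4). $\square$

To prove part (a), assume without loss of generality that $d\le d'$, and take $(\mu^\circ,d^\circ)=(\mu,d)$. By (A3), we can choose both representations on regular controls with norms at most $W$. Then $d^\circ D\le2Wd\le W(d+d')$. Lemma B.1 yields
$$|\theta(\mu)-\theta(\mu')|\le(d+d')\{W+\Lambda(1+2W)+C\rho^2\}+C\rho.$$
Since $C\rho^2\le\rho$, the result follows. $\square$

## Appendix C Proofs of Theorems 4.2 and 5.2

### C.1 Proof of Theorem 4.2

Write $W_0=W_0(\mu)$ and $\Lambda_0=\Lambda_0(\mu)$. Linear programming duality provides $p\in\mathbb R^K$ and an affine function $q(x)=q_0+q_1^\top x$ such that
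$$\max_{j\in J}|b_j^\top p|\le1,\quad b_1^\top p=W_0,\qquad\max_{t\in P}|q(f_t)|\le1,\quad q(\bar f)=\Lambda_0.$$
Put $\kappa=q_1^\top p$, and choose $\omega=\pm2\delta$ with $\omega\kappa\ge0$. Let
$$\omega_1=\omega(1+W_0),\qquad\omega_2=\frac{\omega W_0}{W_0+\omega_1\kappa},$$
with $\omega_2=0$ if $W_0=0$. Then $|\omega_2|\le2\delta$. Keep the control intercepts and loadings, and set
$$a'_1=a_1+\omega_1q_0,\qquad b'_1=b_1+\omega_1q_1,$$
$$f'_t=f_t-\omega_2q(f_t)p\quad(t\in P),\qquad f'_s=f_s+\omega p\quad(s\in S).$$

Every control mean changes by at most $2\delta$. For $t\in P$,
$$\mu'_{1t}-\mu_{1t}=q(f_t)\{\omega_1-\omega_2(W_0+\omega_1\kappa)\}=\omega q(f_t),$$
which is also at most $2\delta$ in absolute value. By (4.1), all untreated cells can be given the same distributions under the two panels. Taking $\Delta'_s=\Delta_s+\mu_{1s}-\mu'_{1s}$ matches the treated cells. Moreover,
$$\mu'_{1s}-\mu_{1s}=\omega W_0+\omega_1\{q(f_s)+\omega\kappa\}.\tag{C.1}$$
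The average of (C.1) has absolute value
$$2\delta\{W_0+(1+W_0)(\Lambda_0+\omega\kappa)\}\ge2\delta B_1(W_0,\Lambda_0).$$

Now suppose that $\mu\in\mathcal M$ and $\Gamma\ge C\delta$. The dual constraints imply $\|p\|_2\le C/\Gamma_b$ and $\|q_1\|_2\le C/\Gamma_f$. Hence $2\delta|\kappa|\le1/2$. Also $|q(f_s)|\le L$, so (C.1) is at most $C\delta$ in absolute value.

On any large set of controls, $q_1$ is a linear combination of $K$ loadings with coefficients of $\ell_1$-norm at most $C/\Gamma$. Thus $W_\eta(\mu')\le W_\eta(\mu)+C\delta/\Gamma$.

For the time weights, note that the affine map $\Phi(x)=x-\omega_2q(x)p$ sends $f_t$ to $f'_t$ for $t\in P$. If $x=\bar f$ or $x=f_s$, then
$$x+\omega p=\Phi(x+\tau p),\qquad\tau=\frac{\omega+\omega_2q(x)}{1-\omega_2\kappa},\qquad|\tau|\le C\delta.$$
On any large set of periods we can write $p=\sum_t\nu_tf_t$ with $\sum_t\nu_t=0$ and $\|\nu\|_1\le C/\Gamma$. If $\lambda$ gives time weights for $x$ under $\mu$, then $\lambda+\tau\nu$ gives time weights for $x+\omega p$ under $\mu'$. The norm increases by at most $C\delta/\Gamma$. $\square$

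### C.2 Proof of Theorem 5.2

Coverage and the first length bound follow from (3.1) and Proposition 3.2(a).

For (5.1), denote the true panel by $\mu^\circ$. Let $(\mu,\delta)$ and $(\mu',\delta)$ be any compatible pairs, and define regular controls for these three panels. Among the regular controls, choose:

- a representation $h^\circ$ of $\mu^\circ$ with $\|w^\circ\|_0\le K$ and $\|w^\circ\|_1\le W_\eta(\mu^\circ)$;
- a representation $\tilde h$ of $\mu$ with at most $K$ non-zero weights;
- a set $I$ of $K$ units whose true loading matrix has smallest singular value at least $\Gamma_b$.

By $(*)$, there is a large set $P'$ on which $|\mu_{jt}-\mu^\circ_{jt}|\le2\delta+C\rho$ for all the chosen controls. On the same set,
$$|\mu_{1t}-Z_{1t}|\le|\tilde h(\mu_t)-\tilde h(Z_t)|+|\tilde h(Z_t)-Z_{1t}|\le C(\delta+\rho),$$
and the same bound holds for $\mu^\circ_{1t}$. Put $q_t=\mu_{1t}-h^\circ(\mu_t)$. Since $\mu^\circ_{1t}=h^\circ(\mu^\circ_t)$, we obtain $|q_t|\le C(\delta+\rho)$ on $P'$.

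Choose $t_0,\dots,t_K\in P'$ as in the definition of $\Gamma_f$ for the true panel. Let
$$A=(\mu_{jt_l}-\mu_{jt_0})_{j\in I,\ 1\le l\le K}.$$
The corresponding matrix for $\mu^\circ$ has smallest singular value at least $\Gamma$, and differs from $A$ entrywise by at most $C(\delta+\rho)$. Hence $A$ has smallest singular value at least $\Gamma/2$. In particular, the loadings $b_j$, $j\in I$, of $\mu$ form a basis.

There is therefore a vector $v$ supported on $I$ with
$$\sum_jv_jb_j=b_1-\sum_jw^\circ_jb_j.$$
The entries of $v^\top A$ are $q_{t_l}-q_{t_0}$, so
$$\|v\|_1\le\nu:=C(\delta+\rho)/\Gamma\le1.$$
Thus $w=w^\circ+v$ defines a representation of $\mu$ on regular controls. The same argument, with the same $w^\circ$, gives a representation of $\mu'$ with $\|w'-w^\circ\|_1\le\nu$.

Apply Lemma B.1 with $d=d'=d^\circ=\delta$ and $D\le2\nu$. It gives
$$|\theta(\mu)-\theta(\mu')|\le2\delta B_1\big(W_\eta(\mu^\circ),\Lambda_\eta(\mu^\circ)\big)+C\delta\nu+C\rho.$$
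Finally, $\delta\nu\le C(\delta^2/\Gamma+\rho)$. Taking the supremum over $\mu$ and $\mu'$ proves (5.1). $\square$
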